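# Similar pairs are as good as labels for kernel classification, up to a one-time cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

In similar unlabeled (SU) classification, a learner sees only unlabeled points and pairs of points from a common class. On data with margin $\gamma$, the known efficient SU methods need order $1/(\mu^2\gamma^2\varepsilon^2)$ samples to guarantee error $\varepsilon$, where $\mu$ is the class imbalance. With labels, the kernel perceptron needs only $1/(\gamma^2\varepsilon)$. We give a polynomial-time kernel algorithm that attains the supervised sample complexity and running time, up to an additive cost that does not depend on $\varepsilon$. It does not need the class prior, and it works for balanced classes. More generally, if a function of norm $B$ has small hinge risk $L$, it reaches error $L+\varepsilon$ at the supervised minimax rate $B^2(L+\varepsilon)/\varepsilon^2$. The additive cost is $\tilde O(B^2\min\{\mu^{-2},A\})$ samples, where $A\le B$ bounds the values of that function. For balanced classes and $A\le B^{2/5}$, we prove a matching lower bound on this cost for low-degree polynomial tests.

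**Keywords** Weakly-supervised learning · SU classification · Kernel method · Co-training · Statistical-computational gap

## 1 Introduction

People who will not reveal an opinion may still say who shares it. Bao et al. (2018) formalized this kind of supervision as SU classification and found an unbiased estimator of the classification risk. Shi et al. (2021) introduced TSGSU, a stochastic gradient method that applies a corrected form of this estimator to large kernel problems. Behind both works is a basic question: how much data and computation does a nonlinear classifier lose when its labels are replaced by similar pairs?

The natural benchmark is the kernel perceptron. On data with margin $\gamma$, it reaches error $\varepsilon$ with $O(1/(\gamma^2\varepsilon))$ labels and $O(1/(\gamma^4\varepsilon))$ kernel evaluations (see Cotter et al. 2012). The guarantees for SU classification fall well short of this, as Table 1 shows. They are quadratic in $1/\varepsilon$, they assume the class prior, and they diverge when the imbalance $\mu=\pi_+-\pi_-$ tends to zero.

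**Table 1** Guarantees of efficient methods on data with margin $\gamma$, at constant confidence and with both class priors bounded below

| Method | Requires | Samples for error $\varepsilon$ |
|---|---|---|
| Kernel perceptron | Labels | $O(\gamma^{-2}\varepsilon^{-1})$ |
| Bao et al. (2018) | Known prior, $\mu\ne0$ | $O(\mu^{-2}\gamma^{-2}\varepsilon^{-2})$ |
| TSGSU (Shi et al. 2021) | Known prior, $\mu\ne0$ | Only stationarity is analyzed |
| Reduction to label noise (Blum and Mitchell 1998; Diakonikolas et al. 2023) | A predictor with constant advantage | $\tilde O(\gamma^{-2}\varepsilon^{-2})$ |
| This paper | A lower bound $\mu_0$ on the imbalance | $O(\gamma^{-2}\varepsilon^{-1}+\gamma^{-2}\mu_0^{-2})$ |
| This paper | None of the above | $O(\gamma^{-2}\varepsilon^{-1})+\tilde O(\gamma^{-3})$ |

There is a reason to expect this loss. The SU methods in the table split each pair into two separate points, which leaves a problem with noisy labels. At a constant noise rate, there are statistical query and low-degree lower bounds that are quadratic in $1/\varepsilon$ (Diakonikolas et al. 2023). At $\mu=0$, the split points carry no information about the labels at all.

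We avoid these obstacles by keeping the pairs intact. As in co-training, the current classifier labels one member of a pair, and the next classifier is trained on the other member. The label noise then equals the current error, so it shrinks as learning proceeds. Two difficulties remain. The noise rates are unknown, and estimating them from moments to the required accuracy would take $1/\varepsilon^2$ samples. We therefore use a gradient that needs only coarse, one-sided guesses of them. The process also needs a first classifier, which we obtain from the imbalance or from a spectral method. We call the result the Pairwise Stochastic Gradient method for SU classification (PSGSU).

**Contributions**

1. PSGSU attains the supervised minimax rate in polynomial time, up to a one-time cost, for separable and mildly non-separable data (Theorem 1). We know of no earlier efficient SU learner with this rate.
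2. Every learner that discards the pairing loses a multiplicative factor $\mu^{-2}$ (Theorem 2).
3. For balanced classes and $A\le B^{2/5}$, the one-time cost is optimal up to logarithms against low-degree tests (Theorem 3). This gives evidence of a computational gap between similar pairs and labels.

Section 2 discusses related works, and Sect. 3 fixes the setting. Section 4 describes PSGSU. Sections 5 and 6 state the upper and lower bounds, Sect. 7 proves them, and Sect. 8 concludes.

## 2 Related works

### 2.1 Learning from pairs

Shimada et al. (2021) added dissimilar pairs to the unbiased estimator. Bao et al. (2022) handled balanced classes using both similar and dissimilar pairs. Their rate is $n^{-1/4}$ and concerns a global minimizer of a non-convex objective.

The members of a similar pair are conditionally independent views of one label. Blum and Mitchell (1998) showed that a weak predictor on one view gives noisy labels for the other, and we use this idea throughout. Balcan and Blum (2010) and Blum and Mansour (2017) obtained polynomial-time co-training of halfspaces, without the supervised rate. Our spectral start is a regularized canonical correlation analysis, a standard multi-view tool (Kakade and Foster 2007; Chaudhuri et al. 2009). Hirose et al. (2026) estimate mixture proportions from moments under conditional independence, in the same spirit as Sect. 3.3.

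### 2.2 Large-margin learning with noise

Noise-corrected updates go back to Bylander (1994); see also Natarajan et al. (2013). Dividing the gradient by the current margin is an idea from learning with Massart noise (Chen et al. 2020; Chandrasekaran et al. 2024; Diakonikolas and Zarifis 2024). The last two works obtain $\tilde O(1/(\gamma^2\varepsilon^2))$ samples with it. Lemma 1 adapts this idea to real-valued proxy labels and non-separable data, with a bound that scales with the noise level. For rates of the form $B^2(L+\varepsilon)/\varepsilon^2$ with true labels, see Srebro et al. (2010).

Theorem 2(a) adapts a classical construction (Devroye and Lugosi 1995). Theorem 3 uses the low-degree method (Kunisky et al. 2019) and the hidden-direction calculations of Diakonikolas et al. (2017) and Mao and Wein (2021).

## 3 Preliminaries

### 3.1 Supervised binary classification

A label $y\in\{\pm1\}$ has prior $\pi_y$, and $x$ given $y$ has law $p_y$. For a classifier $h$, let $\operatorname{err}(h)=\Pr(h(x)\ne y)$, and let $e_y(h)$ be its error under $p_y$. Its *advantage* is $\Delta(h)=1-e_+(h)-e_-(h)$.

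Let $k$ be a kernel with $k(x,x)\le1$, separable reproducing kernel Hilbert space $\mathcal H$, and feature map $\phi(x)=k(x,\cdot)$. We normalize the hinge and ramp losses as
$$\ell(z)=\tfrac12\max\{0,1-z\},\qquad r(z)=\min\{1,\ell(z)\},$$
and put $R(f)=\mathbb E\,r(yf(x))$. With this normalization, the hinge risk of a $\pm1$-valued function equals its error.

For an integer $K\ge2$, consider the classifiers $h_i=\operatorname{sign}(f+1-2i/K)$ for $1\le i<K$. The thresholds are symmetric about zero, so at most $Kr(yf(x))$ of these classifiers err at $(x,y)$. Hence
$$\min_i\operatorname{err}(h_i)\le \frac{K}{K-1}R(f).\tag{1}$$

### 3.2 Similar unlabeled learning

Let $\pi_S=\pi_+^2+\pi_-^2$ and $\alpha_y=\pi_y^2/\pi_S$. A similar pair is generated by drawing a hidden label $y$ with probability $\alpha_y$ and then drawing $x,x'$ independently from $p_y$. Each member has law $\tilde p_S=\alpha_+p_++\alpha_-p_-$. An unlabeled point has law $p=\pi_+p_++\pi_-p_-$. All pairs and unlabeled points are independent.

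Exchanging the names of the classes does not change the law of the data. We therefore measure a classifier by $\min\{\operatorname{err}(h),\operatorname{err}(-h)\}$.

### 3.3 Class-prior estimation

Let $\Delta(h)>0$, let $t=\mathbf 1[h=+1]$, and let $m_y=\mathbb E_{p_y}t$, so that $m_+-m_-=\Delta(h)$. Three moments can be estimated from SU data:
$$\begin{aligned}m_U&=\mathbb E_p t=m_-+\pi_+\Delta(h),\\ m_S&=\mathbb E_{\tilde p_S}t=m_-+\alpha_+\Delta(h),\\ v&=\operatorname{Cov}(t(x),t(x'))=\alpha_+\alpha_-\Delta(h)^2.\end{aligned}\tag{2}$$
These identities also hold when $\Delta(h)\le0$. Since $\alpha_+-\pi_+=\mu\pi_+\pi_-/\pi_S=\mu\sqrt{\alpha_+\alpha_-}$, for $\Delta(h)>0$ they give
$$\mu=\frac{m_S-m_U}{\sqrt v},\qquad \Delta(h)=\sqrt{\frac{v}{\alpha_+\alpha_-}},\qquad m_-=m_S-\alpha_+\Delta(h).\tag{3}$$
Thus the three moments determine $\pi_\pm$, $\alpha_\pm$ and $m_\pm$.

## 4 Pairwise stochastic gradient method for similar-unlabeled learning

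The algorithms take as input the numbers $\theta,B,A,L$ of Sect. 5. Here $\theta$ is a lower bound on the class priors, and $B,A,L$ bound the norm, values and hinge risk of a comparison function. The letters $c,C$ denote positive constants that depend only on $\theta$ and may change between occurrences. The constants $c_0,C_0$ are fixed by Lemma 1. For an accuracy $\varepsilon$, write
$$\kappa=\frac{L+\varepsilon}{\varepsilon},\qquad \zeta=\frac1{100\kappa}.$$

### 4.1 Stochastic gradients from proxy labels

A *proxy stream* is an i.i.d. sequence of draws $(x,\tau)$ with the following structure. A hidden label $y$ has probability $\beta_y\ge\theta^2$. Given $y$, the point $x\sim p_y$ and the real number $\tau$ are independent. We write
$$m_y=\mathbb E[\tau\mid y],\qquad \omega_y=\pi_y/\beta_y\in[\theta,\theta^{-2}].$$
For any fixed function $t$, similar pairs give the proxy stream $(x,t(x'))$, with $\beta=\alpha$.

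Given guesses $\hat m_-<\hat m_+$ and $\hat\omega_\pm$, and the current value $u=f(x)$, define
$$z=\frac{\tau-\hat m_-}{\hat m_+-\hat m_-},\qquad a=\hat\omega_+z\,\mathbf 1[u<1]-\hat\omega_-(1-z)\,\mathbf 1[u>-1].\tag{4}$$
If the guesses are exact, $-\frac12a\,k(x,\cdot)$ is an unbiased subgradient of the hinge risk.

### 4.2 Updating rules

We modify this gradient in two ways. To keep the kernel expansion short, we round $a$ without bias. If $|a|\ge1$, set $\tilde a=a$. Otherwise, set $\tilde a=\operatorname{sign}(a)$ with probability $|a|$, and $\tilde a=0$ with the remaining probability. To tolerate wrong guesses, we damp the step at confident points:
$$f\leftarrow f+\eta\,\tilde a\,\rho(u)\,k(x,\cdot),\qquad \rho(u)=\min\Big\{1,\frac2{1+|u|}\Big\}.\tag{5}$$

**Algorithm 1** Student$(\hat m_\pm,\hat\omega_\pm,V,\varepsilon)$

1. Set $f=0$, $\eta=\varepsilon/(C_0V)$, $T=\lceil32B^2/(\eta\varepsilon)\rceil$ and $N=\lceil16B^2/\eta^2\rceil$.
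2. Apply (5) to successive draws. Stop after $T$ draws or $N$ nonzero updates, whichever comes first.
3. Return the classifiers in (1), with $K=\lceil2\kappa\rceil+1$, for every iterate visited.

The procedure Candidates$(\mathcal G,V,\varepsilon,\delta)$ runs Algorithm 1 for all guesses $(\hat m_-,\hat m_+)$ in a finite set $\mathcal G$ and all $\hat\omega_\pm$ of the form $\theta(1+\zeta)^i\le\theta^{-2}$ with $i\ge0$. These runs share the same $T$ draws. It repeats this $\lceil\log_2(1/\delta)\rceil$ times on fresh draws and returns all the classifiers found.

### 4.3 PSGSU algorithms

The first classifier can be trained on either of two streams. Each comes with a number $\Delta_0$ that will bound $|m_+-m_-|$ from below.

**Imbalance stream.** Suppose $0<\mu_0\le|\mu|$ is given. Draw $\tau$ uniformly from $\{0,1\}$. Let $x$ be the first member of a similar pair if $\tau=1$, and an unlabeled point otherwise. Set $\Delta_0=\mu_0/3$.

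**Spectral stream.** Let $\lambda=A/B^2$ and $n=\lceil CB^2A\log(2B/\delta)\rceil$. Let $\hat\Sigma$ be the average of $\phi(x)\otimes\phi(x)$ over the first members of $n$ pairs, and let $W=(\hat\Sigma+\lambda I)^{-1/2}$. For two fresh pairs $(x_1,x_1')$ and $(x_2,x_2')$, form
$$\xi=W(\phi(x_1)-\phi(x_2)),\qquad \xi'=W(\phi(x_1')-\phi(x_2')),\qquad M=\tfrac14(\xi\otimes\xi'+\xi'\otimes\xi).$$
Let $\hat u$ be a top unit eigenvector of the average of $n$ independent copies of $M$. On fresh pairs, use $\tau=\langle\hat u,W\phi(x')\rangle$. Set $\Delta_0=(6A)^{-1/2}$.

**Algorithm 2** Start$(\delta)$

1. Set $\varepsilon=\theta/8$ and $\sigma=c_0\varepsilon\Delta_0/4$. Let $\mathcal G$ contain all increasing pairs of multiples of $\sigma$ in $[-2/\theta,2/\theta]$.
2. On one of the two streams, compute $\mathcal C=\text{Candidates}(\mathcal G,C\Delta_0^{-2},\varepsilon,\delta/4)$.
3. Estimate the covariance $v$ in (2) for every $h\in\mathcal C$ from $C\log(2|\mathcal C|/\delta)$ fresh pairs. Return a maximizer.

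**Algorithm 3** Improve$(h,\varepsilon,\delta)$

1. Set $e=\min\{\frac12,8(L+\varepsilon)/\theta\}$ and $\sigma=c_0\varepsilon/8$. Let $\mathcal G$ contain all increasing pairs for which $\hat m_-$ and $1-\hat m_+$ are multiples of $\sigma$ in $[0,e+\sigma]$.
2. On the stream $\tau=\mathbf 1[h(x')=+1]$, compute $\mathcal C=\text{Candidates}(\mathcal G,C(L+\varepsilon),\varepsilon/2,\delta/4)$.
3. Estimate the moments (2) of $h$ from $C\kappa^2\log(1/\delta)$ fresh pairs and as many unlabeled points. Use (3) to form a plug-in estimate $\hat Y$ of the function
$$Y(\tau)=\frac{\omega_+(\tau-m_-)-\omega_-(m_+-\tau)}{m_+-m_-},\qquad \tau\in\{0,1\}.$$
4. Draw $C(L+\varepsilon)\varepsilon^{-2}\log(2|\mathcal C|/\delta)$ fresh pairs. Discard every $g\in\mathcal C$ that disagrees with $h$ on more than a fraction $18(L+\varepsilon)/\theta$ of the first members.
5. Return a remaining $g$ that minimizes the average of $\frac12\hat Y(\tau)(h(x)-g(x))$ over these pairs. If none remains, return $h$.

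**Algorithm 4** PSGSU$(\varepsilon,\delta)$

1. Set $h=\text{Start}(\delta/2)$, and let $J$ be the largest integer with $2^J\varepsilon\le\theta/8$.
2. For $j=J,J-1,\dots,0$, set $h\leftarrow\text{Improve}(h,2^j\varepsilon,2^{-j-2}\delta)$.
3. Return $h$.

## 5 Convergence analysis

**Assumption 1** (Bound on the priors.) We have $\min\{\pi_+,\pi_-\}\ge\theta>0$.

**Assumption 2** (Comparison function.) Some $f^*\in\mathcal H$ satisfies $\|f^*\|_{\mathcal H}\le B$, $|f^*(x)|\le A$ almost surely, and $\mathbb E\,\ell(yf^*(x))\le L$. Here $1\le A\le B$.

**Assumption 3** (Small risk.) We have $L\le\theta/8$.

The choice $A=B$ is always valid. Separability with margin $\gamma$ is the case $B=1/\gamma$, $L=0$. Throughout, $0<\delta\le1/2$ and $\psi(t)=|t|+t^2$. An *operation* is a kernel evaluation or an arithmetic operation on real numbers.

We first analyze a single run with good guesses.

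**Lemma 1** *There are constants $c_0\le1/2$ and $C_0\ge1$, depending only on $\theta$, with the following property. Let $0<\varepsilon\le1$, and suppose that for both labels $y$:*

1. *$m_-\le\hat m_-<\hat m_+\le m_+$ and $|\hat m_y-m_y|\le c_0\varepsilon(\hat m_+-\hat m_-)$;*
2. *$|\hat\omega_y/\omega_y-1|\le\zeta$;*
3. *$V\ge L+\varepsilon$ and $V\ge\mathbb E\,\psi(z-\mathbf 1[y=+1])$.*

*Then, with probability at least $1/2$, the output of Algorithm 1 contains a classifier with error at most $L+\varepsilon$.*

**Remark 1** The run uses $T=O(B^2V/\varepsilon^2)$ draws. If $L=0$ and the proxy comes from a classifier with error $O(\varepsilon)$, then $V=O(\varepsilon)$ and $T=O(B^2/\varepsilon)$. In that case $m_-$ and $1-m_+$ are also $O(\varepsilon)$, so a constant number of guesses suffices for condition 1.

**Lemma 2** *Let $0<\varepsilon\le\theta/8$, and suppose that $e_+(h)+e_-(h)\le\min\{\frac12,8(L+\varepsilon)/\theta\}$. With probability at least $1-\delta$, Algorithm 3 returns a classifier with error at most $L+\varepsilon$.*

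**Lemma 3** *With probability at least $1-\delta$, Algorithm 2 returns $h$ with $|\Delta(h)|\ge1/2$. It uses $\operatorname{poly}(n_0)$ operations and at most $n_0$ samples, where*
$$n_0=\begin{cases}CB^2A\log(2B/\delta)&\text{for the spectral stream (pairs only)},\\ CB^2\mu_0^{-2}\log(1/\delta)&\text{for the imbalance stream (pairs and unlabeled points)}.\end{cases}$$

**Theorem 1** (Supervised rate from similar pairs) *Let Assumptions 1–3 hold and let $0<\varepsilon\le\theta/8$. With probability at least $1-\delta$, PSGSU returns a thresholded kernel expansion $h$ with*
$$\min\{\operatorname{err}(h),\operatorname{err}(-h)\}\le L+\varepsilon .$$
*Beyond the $n_0$ samples of Lemma 3, it uses at most*
$$C\,(B^2+\log\kappa)\,\frac{L+\varepsilon}{\varepsilon^2}\,\log\frac1\delta$$
*similar pairs and $C\kappa^2\log^2(1/(\varepsilon\delta))$ unlabeled points. It performs at most $\operatorname{poly}(n_0)+C\kappa^9B^4\varepsilon^{-1}\log^2(1/\delta)$ operations.*

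**Remark 2** On separable data, $\kappa=1$. At constant confidence, PSGSU then uses $O(1/(\gamma^2\varepsilon))$ pairs and $O(1/(\gamma^4\varepsilon))$ operations, plus a cost independent of $\varepsilon$. These are the bounds of the kernel perceptron. If $\mu_0$ is a positive constant, the start takes $O(\gamma^{-2})$ samples and $O(\gamma^{-4})$ operations, so the additive cost is absorbed.

**Remark 3** The names of the classes can be recovered from $O(\log(1/\delta))$ labeled points. If the majority class is known and $|\mu|\ge\mu_0$, they can instead be recovered from $O(\mu_0^{-2}\log(1/\delta))$ SU samples by (3).

## 6 Lower bounds

The main term of Theorem 1 is optimal at constant confidence whenever $\log\kappa\le B^2$. It cannot be reached uniformly in $\mu$ by splitting the pairs.

**Theorem 2** *Fix priors $\pi_\pm\ge\theta$, and let $B\ge2$, $0\le L\le\theta/8$ and $0<\varepsilon\le\theta/8$. There are a kernel and a family of problems with these priors, satisfying Assumption 2 with $A=1$, for which the following holds. Suppose that a learner attains error at most $L+\varepsilon$ up to sign, with probability at least $3/4$, on every problem in the family.*

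*(a) It uses at least $cB^2(L+\varepsilon)/\varepsilon^2$ pairs and unlabeled points in total, even if all their labels are revealed.*

*(b) If it sees only independent draws from $\tilde p_S$ and $p$, it uses at least $cB^2(L+\varepsilon)/(\mu^2\varepsilon^2)$ draws. For $\mu=0$, no such learner exists.*

The next theorem concerns the one-time cost.

**Theorem 3** *Let $8\le A\le B^{2/5}$ and $d=\lfloor B^2/(2A)\rfloor$. There are a kernel on $\mathbb R^d$ and balanced problems, indexed by unit vectors $w$ and satisfying Assumption 2 with $L=e^{-d/4}$, for which the following holds.*

*Let $\mathbb E_1$ refer to $n$ similar pairs and $n$ unlabeled points from the problem with a uniformly random $w$. Let $\mathbb E_0$ refer to $3n$ independent standard Gaussian points. Every polynomial $F$ in the data of degree at most $D$, where $1\le D\le c\sqrt d$, satisfies*
$$(\mathbb E_1F-\mathbb E_0F)^2\le\Big[\exp\Big(\frac{CnD^2}{B^2A}\Big)-1\Big]\operatorname{Var}_0F .$$
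*Here $c$ and $C$ are absolute constants.*

**Remark 4** A learner with error at most $1/8$ distinguishes the two distributions using $O(1)$ further pairs. Indeed, its covariance (2) is at least $9/64$ in the first case and zero in the second. Theorem 3 shows that no polynomial of degree $D$ separates them when $n=o(B^2A/D^2)$. With labels, $O(B^2)$ samples suffice for an efficient learner. Bounds for polylogarithmic $D$ are standard evidence of computational hardness, but they are not a proof against all polynomial-time algorithms.

## 7 Detailed proofs

### 7.1 Proof of Lemma 1

**Proof** Fix the current function $f$. Write
$$R=R(f),\qquad G=R-L,\qquad S=\Pr_{x\sim p}(|f(x)|<1),$$
and suppose that $G\ge\varepsilon/2$. We compare $f$ with $f^\circ=(1+\zeta)f^*$, whose norm is at most $2B$. Define the drift
$$\mathcal D=\mathbb E[\tilde a\,\rho(u)(f^\circ(x)-u)].$$

*Step 1: the drift.* Condition 1 gives $\mathbb E[z\mid y=+1]\in[1,1+c_0\varepsilon]$ and $\mathbb E[z\mid y=-1]\in[-c_0\varepsilon,0]$. Since $z$ is independent of $x$ given $y$, Eq. (4) yields
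$$\mathbb E[\tilde a\mid x,y]=yq,\qquad q=\hat\omega_y\mathbf 1[yu<1]+q',\qquad 0\le q'\le Cc_0\varepsilon .$$
The one-sided guesses ensure that $q\ge0$.

Put $\ell^*=\ell(yf^*(x))$, so that $yf^\circ(x)\ge(1+\zeta)(1-2\ell^*)$. The damping factor satisfies
$$\mathbf 1[yu<1]\,\rho(u)(1-yu)=2r(yu),\qquad \rho(u)|1-yu|\le2 .$$
Moreover $\rho\le1$, with equality on $[-1,1]$. Consequently,
$$\begin{aligned}q\rho(u)(yf^\circ(x)-yu)&\ge q\rho(u)(1-yu)+\zeta q\rho(u)-2(1+\zeta)q\ell^*\\&\ge2\hat\omega_yr(yu)-2q'+\zeta\hat\omega_y\mathbf 1[|u|<1]-2(1+\zeta)(\hat\omega_y+q')\ell^* .\end{aligned}$$

Weighting by $\omega_y$ converts an expectation over the stream into one over the population. The unweighted mean of $\ell^*$ over the stream is at most $L/\theta\le1$. Condition 2 therefore gives
$$\begin{aligned}\mathcal D&\ge2(1-\zeta)R+\zeta(1-\zeta)S-2(1+\zeta)^2L-Cc_0\varepsilon\\&\ge2(1-\zeta)G-8\zeta L+\tfrac12\zeta S-Cc_0\varepsilon .\end{aligned}$$
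Here $\zeta\le0.01$ and $8\zeta L\le0.08\varepsilon$. Choose $c_0$ so that $Cc_0\le1/4$. Since $G\ge\varepsilon/2$, we obtain
$$\mathcal D\ge G+\tfrac12\zeta S\ge\varepsilon/2.\tag{6}$$

*Step 2: the second moment.* Equation (4) implies
$$|a|\le\hat\omega_y\mathbf 1[yu<1]+C\,|z-\mathbf 1[y=+1]|.$$
We also have $\mathbb E[\tilde a^2\mid a]\le\psi(a)$ and $\mathbf 1[yu<1]\le\mathbf 1[|u|<1]+r(yu)$. Hence $\mathbb E\tilde a^2\le C(V+R+S)$.

Since $V\ge L+\varepsilon$, we have $V+R\le5VG/\varepsilon$ and $S\le(200V/\varepsilon)\cdot\frac12\zeta S$. By (6), for a suitable $C_0$,
$$\mathbb E\tilde a^2\le\frac{C_0V}{\varepsilon}\mathcal D=\frac{\mathcal D}{\eta}.\tag{7}$$

*Step 3: stopping.* Let $f^{+}$ be the next iterate. By (5) and (7),
$$\mathbb E\|f^{+}-f^\circ\|_{\mathcal H}^2\le\|f-f^\circ\|_{\mathcal H}^2-2\eta\mathcal D+\eta^2\mathbb E\tilde a^2\le\|f-f^\circ\|_{\mathcal H}^2-\eta\mathcal D .$$
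Run the recursion without the limits $T$ and $N$, until the first iterate with $R\le L+\varepsilon/2$. Summing the last inequality shows that the expected total drift before this time is at most $4B^2/\eta$.

By (6), the expected number of steps is at most $8B^2/(\eta\varepsilon)\le T/4$. Since $\mathbf 1[\tilde a\ne0]\le\tilde a^2$, Eq. (7) bounds the expected number of nonzero updates by $4B^2/\eta^2\le N/4$. By Markov's inequality, Algorithm 1 reaches such an iterate with probability at least $1/2$. By (1), one of its thresholds has error at most $(1+\frac1{2\kappa})(L+\varepsilon/2)\le L+\varepsilon$. $\square$

The weight grid in Candidates always contains a choice satisfying condition 2. Thus, if some guess in $\mathcal G$ satisfies conditions 1 and 3, Candidates finds a classifier with error at most $L+\varepsilon$ with probability at least $1-\delta$.

### 7.2 Proof of Lemma 2

**Proof** *A good candidate exists.* The stream has $m_-=e_-(h)$ and $1-m_+=e_+(h)$, whose sum is at most $e\le1/2$. Round both numbers up to multiples of $\sigma$. The resulting guess belongs to $\mathcal G$ and has $\hat m_+-\hat m_-\ge\frac12-2\sigma\ge\frac14$. It satisfies condition 1 at accuracy $\varepsilon/2$.

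For this guess, $|z-\tau|\le4(e+\sigma)$. Also, $\tau\ne\mathbf 1[y=+1]$ with probability at most $e$. So condition 3 holds with $V=C(L+\varepsilon)$. With probability at least $1-\delta/4$, the list $\mathcal C$ therefore contains some $g^\circ$ with $\operatorname{err}(g^\circ)\le L+\varepsilon/2$.

*The function $Y$ is estimated accurately.* The true parameters lie in the compact set where $\pi_\pm\ge\theta$, $m_\pm\in[0,1]$ and $m_+-m_-\ge1/2$. On this set, all denominators and radicands in (3) and in the definition of $Y$ are bounded away from zero. Hence $Y(0)$ and $Y(1)$ are $C$-Lipschitz functions of $(m_U,m_S,v)$ within distance $c$ of the true moments.

Let $d_0=9(L+\varepsilon)/\theta$. By Hoeffding's inequality, with probability at least $1-\delta/4$,
$$\max_{\tau\in\{0,1\}}|\hat Y(\tau)-Y(\tau)|\le\frac{\varepsilon}{32d_0}.\tag{8}$$
The right side is of order $1/\kappa$, which is why $C\kappa^2\log(1/\delta)$ samples suffice.

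*The selection succeeds.* Since $\mathbb E[Y(\tau)\mid x,y]=y\omega_y$, every classifier $g$ satisfies
$$\operatorname{err}(g)-\operatorname{err}(h)=\tfrac12\mathbb E[Y(\tau)(h(x)-g(x))].\tag{9}$$
Let $d(g)=\Pr_{x\sim\tilde p_S}(g(x)\ne h(x))$. Then $d(g^\circ)\le e+(L+\varepsilon)/\theta\le d_0$. Step 4 discards a candidate when its empirical disagreement exceeds $2d_0$. By Chernoff's inequality and a union bound, with probability at least $1-\delta/4$, it keeps $g^\circ$ and discards every $g$ with $d(g)>4d_0$.

Suppose $d(g)\le4d_0$. By (8), replacing $Y$ with $\hat Y$ changes (9) by at most $\varepsilon/8$. The summands in step 5 are bounded by $C$ and have second moment at most $Cd_0$. By Bernstein's inequality, with probability at least $1-\delta/4$, the averages for all such $g$ are within $\varepsilon/8$ of their means.

Every remaining score is then within $\varepsilon/4$ of (9). The minimizer has error at most $\operatorname{err}(g^\circ)+\varepsilon/2\le L+\varepsilon$. $\square$

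### 7.3 Proof of Lemma 3

We use the following form of the operator Bernstein inequality (Minsker 2017). Let $U\ge1$. Let $X_1,\dots,X_n$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$, $\|\mathbb EX_i^2\|\le U$ and $\operatorname{tr}\mathbb EX_i^2\le U^2$. For $0<t\le1$,
$$n\ge CUt^{-2}\log(2U/\delta)\quad\Longrightarrow\quad\Pr\Big(\Big\|\frac1n\sum_iX_i\Big\|>t\Big)\le\frac{\delta}{4}.\tag{10}$$
To obtain this from the effective-rank version, append to each $X_i$ an independent $1\times1$ block $\pm\sqrt U$. The variance then has norm $U$ and effective rank at most $U+1$.

**Proof** We first show that each stream satisfies
$$\mathbb E\tau^2\le2,\qquad|m_+-m_-|\ge\Delta_0,\tag{11}$$
with probability at least $1-\delta/2$ in the spectral case.

*Imbalance stream.* Here $\beta_y=(\alpha_y+\pi_y)/2$ and $m_y=\pi_y/(\pi_y+\pi_S)$. Since $\pi_S\in[1/2,1]$,
$$|m_+-m_-|=\frac{\pi_S|\mu|}{(\pi_++\pi_S)(\pi_-+\pi_S)}\ge\frac{\pi_S|\mu|}{(1/2+\pi_S)^2}\ge\frac{|\mu|}3 .$$

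*Spectral stream.* Let $\Sigma=\mathbb E_{\tilde p_S}\phi\otimes\phi$ and $b=\mathbb E_{p_+}\phi-\mathbb E_{p_-}\phi$. The vector $(\Sigma+\lambda I)^{-1/2}\phi(x)$ has squared norm at most $1/\lambda$ and second-moment operator at most $I$. Apply (10) to its centered outer product, with $U=1/\lambda$ and $t=1/2$. With probability at least $1-\delta/4$,
$$\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I).\tag{12}$$
Condition on this event. Then $W\Sigma W\preceq2I$, which gives $\mathbb E\tau^2\le2$.

We next bound the signal from below. Put $s=\langle f^*,b\rangle=\sum_y\mathbb E_{p_y}[yf^*]$. For every real $z$, we have $z\ge1-2\ell(z)$ and $|z|\le z+4\ell(z)$. Also, $\sum_y\mathbb E_{p_y}\ell(yf^*)\le L/\theta\le1/8$. It follows that
$$s\ge\tfrac74,\qquad \mathbb E_{\tilde p_S}|f^*|\le\sum_y\mathbb E_{p_y}|f^*|\le s+\tfrac12\le2s .$$
Therefore $\langle f^*,(\Sigma+\lambda I)f^*\rangle\le2As+A\le3As$. By Cauchy–Schwarz and (12),
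$$\|Wb\|^2\ge\frac{s^2}{\langle f^*,(\hat\Sigma+\lambda I)f^*\rangle}\ge\frac{2s}{9A}\ge\frac1{3A}.$$
Conditional independence gives $\mathbb EM=\alpha_+\alpha_-\,Wb\otimes Wb$. Since $\alpha_+\alpha_-\ge\theta^2/2$, its nonzero eigenvalue $\Lambda$ is at least $\theta^2/(6A)$.

For the noise, $\|\xi\|^2\le4/\lambda$ and $\mathbb E\,\xi\otimes\xi\preceq4I$, and the same holds for $\xi'$. Moreover,
$$M^2\preceq\tfrac18\big(\|\xi'\|^2\xi\otimes\xi+\|\xi\|^2\xi'\otimes\xi'\big).$$
So (10) applies to $M-\mathbb EM$ with $U=4/\lambda$ and $t=\theta^2/(24A)$. It requires $CB^2A\log(2B/\delta)$ copies. The average is then within $\Lambda/4$ of $\mathbb EM$, so $\langle\hat u,(\mathbb EM)\hat u\rangle\ge\Lambda/2$. Hence
$$(m_+-m_-)^2=\langle\hat u,Wb\rangle^2\ge\frac1{6A},$$
which proves (11). All computations take place in the span of $O(n)$ feature vectors, so they can be done in polynomial time from the Gram matrix.

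*From the stream to a classifier.* The assumptions are unchanged if we rename the classes and replace $f^*$ by $-f^*$. We may thus assume $m_+>m_-$. By (11), $|m_y|\le\sqrt2/\theta$.

Round $m_-$ up and $m_+$ down to multiples of $\sigma$. This gives a guess in $\mathcal G$ with $\hat m_+-\hat m_-\ge\Delta_0/2$, which satisfies condition 1. For this guess,
$$|z-\mathbf 1[y=+1]|\le\frac{2|\tau-m_y|}{\Delta_0}+1,$$
so condition 3 holds with $V=C\Delta_0^{-2}$. With probability at least $1-\delta/4$, some candidate has error at most $L+\theta/8\le\theta/4$. Its advantage is at least $3/4$.

By Hoeffding's inequality, with probability at least $1-\delta/4$, all covariance estimates are accurate to $\theta^2/16\le\alpha_+\alpha_-/8$. By (2), the maximizer then has $\Delta(h)^2\ge\frac9{16}-\frac14>\frac14$.

The runs use $CB^2\Delta_0^{-2}\log(1/\delta)$ draws. The size of $\mathcal C$ is polynomial in this number, so the stated sample and time bounds follow. $\square$

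### 7.4 Proof of Theorem 1

**Proof** The failure probabilities of all calls sum to at most $\delta$. Suppose that none fails. By Lemma 3, we can name the classes so that the first classifier has $e_++e_-\le1/2$. We keep these names for the rest of the proof.

Write $\varepsilon_j=2^j\varepsilon$ and $\delta_j=2^{-j-2}\delta$. Since $\varepsilon_J>\theta/16$, Lemma 2 applies to the first call. If the call with index $j+1$ returns error at most $L+2\varepsilon_j\le\theta/4$, then
$$e_++e_-\le\frac{L+2\varepsilon_j}{\theta}\le\min\Big\{\frac12,\frac{8(L+\varepsilon_j)}{\theta}\Big\}.$$
So Lemma 2 applies to call $j$. By induction, the final error is at most $L+\varepsilon$.

It remains to count resources. In call $j$, we have $(L+\varepsilon_j)/\varepsilon_j\le\kappa$. There are at most $C\kappa^4\log(1/\delta_j)$ runs. Each has $T\le CB^2\kappa/\varepsilon_j$ steps and $N\le CB^2\kappa^2$ updates. Thus $|\mathcal C|\le CB^2\kappa^7\log(1/\delta_j)$.

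Runs with different guesses share their draws. The call therefore uses at most
$$C(B^2+\log\kappa)\frac{\kappa}{\varepsilon_j}\log\frac1{\delta_j}$$
pairs and $C\kappa^2\log(1/\delta_j)$ unlabeled points. Summing over $j$, and using $\sum_j2^{-j}(j+\log(1/\delta))\le C\log(1/\delta)$ and $J\le\log_2(1/\varepsilon)$, gives the sample bounds.

A run costs $O(TN)$ operations. Successive iterates differ by one kernel term, so evaluating all candidates at one point costs $O(|\mathcal C|)$. Call $j$ therefore costs at most $C\kappa^9B^4\varepsilon_j^{-1}\log^2(1/\delta_j)$, including the evaluation of a classifier returned by an earlier call of Improve.

The classifier from Start has at most $O(n_0)$ terms and is evaluated at $CB^2(J+\log(1/\delta))$ points. This costs at most $\operatorname{poly}(n_0)+CB^4/\varepsilon$. Summing over $j$ completes the proof. $\square$

### 7.5 Proof of Theorem 2

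**Proof** Put $m=\lfloor B^2/2\rfloor-1\ge B^2/6$, $P=2L+8\varepsilon$ and $g=8\varepsilon/P$. The domain consists of two anchors $o_\pm$ and $2m$ further points $a_1,b_1,\dots,a_m,b_m$. The kernel is $k(x,x')=\mathbf 1[x=x']$.

The anchor $o_y$ has label $y$ and mass $\pi_y-P/2\ge3\theta/8$. Every other point has mass $P/(2m)$. For $s\in\{\pm1\}^m$, let the mean label be $gs_i$ at $a_i$ and $-gs_i$ at $b_i$. The priors are then $\pi_\pm$. The Bayes classifier has squared norm $2m+2\le B^2$ and hinge risk $P(1-g)/2=L$.

A classifier with error at most $L+\varepsilon\le\theta/4$ labels both anchors correctly. We may therefore orient the learner's output using $o_+$. Its excess error is at least $8\varepsilon$ times the fraction of non-anchor points on which it differs from the Bayes classifier. For a successful learner, this fraction has expectation at most $\frac18+\frac14=\frac38$.

Let $d_{TV}$ be the largest total variation distance between the laws of the data for two sign vectors that differ in one coordinate. For uniform $s$, each non-anchor point receives the wrong Bayes label with probability at least $(1-d_{TV})/2$. Hence $d_{TV}\ge1/4$.

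The squared Hellinger distance $\sum_x(\sqrt{q(x)}-\sqrt{q'(x)})^2$ bounds the squared total variation distance and is subadditive over independent samples. Since $(\sqrt{1+g}-\sqrt{1-g})^2\le2g^2$, changing one sign changes each $p_y$ by at most $Pg^2/(m\theta)$ in this distance. For $n$ pairs and points, with labels revealed, we get
$$\frac1{16}\le\frac{2nPg^2}{m\theta}=\frac{128\,n\varepsilon^2}{mP\theta}.$$
This proves (a).

For (b), the law $p$ does not depend on $s$, and
$$\tilde p_S(a_i)=\frac{P(1+\mu gs_i)}{4m\pi_S},\qquad\tilde p_S(b_i)=\frac{P(1-\mu gs_i)}{4m\pi_S}.$$
The same calculation applies with $\mu g$ in place of $g$. $\square$

### 7.6 Proof of Theorem 3

**Proof** *The construction.* Put $\nu=2/A\le1/4$. The hypotheses give $d\ge B^2/(4A)\ge A^4/4$, so $\nu^4d\ge1$ and $d\ge2A$.

Let $Z$ be the product of a uniform variable on $[1,2]$ and an independent scale. The scale is $\sqrt\nu$ with probability $1-\nu$, and $(\frac3{7\nu}-1+\nu)^{1/2}$ with probability $\nu$. Then
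$$\sqrt\nu\le Z\le2/\sqrt\nu,\qquad\mathbb EZ\le4\sqrt\nu,\qquad\mathbb EZ^2=1 .$$
For a unit vector $w$ and a uniform label $y$, let $x=yZw+x_\perp$, where $x_\perp\sim N(0,I-ww^\top)$ is independent of $(y,Z)$.

Use the features $\phi(x)=x/\max\{2\sqrt d,\|x\|\}$ and the function $f^*=2\sqrt{d/\nu}\,\langle w,\phi\rangle$. Its norm is at most $\sqrt{2dA}\le B$, and $0<yf^*(x)\le2/\nu=A$. Moreover, $yf^*(x)\ge1$ whenever $\|x\|^2\le4d$. Since $Z^2\le2A\le d$, the hinge risk is at most $\Pr(\chi_d^2>3d)\le e^{-d/4}$.

*Hermite coefficients.* Let $H_i$ be the Hermite polynomials, orthonormal under the standard Gaussian, and let $b_i=\mathbb EH_i(Z)$. Then $b_0=1$, $|b_1|\le4\sqrt\nu$ and $b_2=0$.

For a standard Gaussian $\Gamma$, we have $\sqrt{i!}\,H_i(t)=\mathbb E(t+\sqrt{-1}\,\Gamma)^i$ and $\mathbb E|\Gamma|^i\le\sqrt{2^ii!}$. These give $|H_i(t)|\le3^i\max\{1,|t|\}^i$. Since $Z\le1$ with probability at least $1-\nu$,
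$$|b_i|\le12^i\nu^{1-i/2}\qquad(i\ge1).\tag{13}$$

Let $H_{\mathbf i}$ be the product Hermite polynomial with multi-index $\mathbf i$. Given $\langle w,x\rangle=t$, the expectation of $\exp(\langle a,x\rangle-\|a\|^2/2)$ is $\exp(t\langle a,w\rangle-\langle a,w\rangle^2/2)$. Comparing coefficients in $a$ gives
$$\mathbb E[H_{\mathbf i}(x)\mid\langle w,x\rangle=t]=\sqrt{\frac{|\mathbf i|!}{\mathbf i!}}\;w^{\mathbf i}H_{|\mathbf i|}(t).\tag{14}$$
For a similar pair, $\mathbb E[H_i(yZ)H_j(yZ')]$ equals $b_ib_j$ when $i+j$ is even, and zero otherwise. Define
$$\Phi_S(t)=\sum_{i+j\text{ even}}b_i^2b_j^2t^{i+j},\qquad\Phi_U(t)=\sum_{i\text{ even}}b_i^2t^i .$$

Let $\mathcal N$ be the sum of $(\mathbb E_1H_{\mathbf i})^2$ over all product Hermite polynomials of degree at most $D$ in the whole data set. Write each square using two independent directions $w,w'$. By (14) and the multinomial theorem,
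$$\mathcal N=\sum_{j\le D}\mathbb E\langle w,w'\rangle^j\cdot[t^j]\big(\Phi_S(t)^n\Phi_U(t)^n\big),$$
where $[t^j]$ extracts a coefficient. Only even $j$ contribute, and for these $\mathbb E\langle w,w'\rangle^j\le(D/d)^{j/2}$. All coefficients are nonnegative, and those of $\Phi_U$ are at most those of $\Phi_S$. Therefore
$$\mathcal N\le\Phi_S\big(\sqrt{D/d}\big)^{2n}.$$

*Bounding the series.* Because $b_2=0$, the coefficient of $t^2$ in $\Phi_S$ is $b_1^4\le256\nu^2$. By (13), the coefficient of $t^j$ for $j\ge4$ is at most $C^j\nu^{2-j}$. Since $\nu^2d\ge\sqrt d$, the resulting series is geometric with ratio at most $1/2$ when $D\le c\sqrt d$. Hence
$$\Phi_S\big(\sqrt{D/d}\big)-1\le\frac{C\nu^2D}{d}+\frac{CD^2}{\nu^2d^2}\le\frac{C\nu^2D^2}{d}\le\frac{CD^2}{B^2A},$$
where the middle inequality uses $\nu^4d\ge1$. It follows that $\mathcal N\le\exp(CnD^2/(B^2A))$.

Finally, expand $F$ in the Hermite basis. Cauchy–Schwarz gives $(\mathbb E_1F-\mathbb E_0F)^2\le(\mathcal N-1)\operatorname{Var}_0F$. $\square$

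## 8 Conclusion

Once a classifier with constant advantage has been found, similar pairs let an efficient kernel learner proceed at the supervised minimax rate. The factor $\mu^{-2}$ in earlier SU guarantees is needed at most once, to find that classifier, and a spectral method replaces it when the classes are balanced.

Several questions remain open. For arbitrary balanced data with margin $\gamma$, our upper bound on the one-time cost is $\tilde O(\gamma^{-3})$, while our low-degree lower bound is of order $\gamma^{-12/5}$. That lower bound counts unlabeled points as well as pairs, so it does not exclude savings from a much larger unlabeled set. We have also assumed a small hinge risk, and we have not optimized the dependence on $\theta$ or the power of $\kappa$ in the running time.
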